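# A short proof of the validity of prediction intervals for account-level Monte Carlo forecasts

Claude

*Autonomous unpublished manuscript*

**Summary.** Baynes, Cotter, Russell, Ryan and Waite proposed a prediction interval for the total collections from a large debt portfolio. It is formed by adding sample variances, each of which may rest on only two simulations. Their main theorem states that this interval has asymptotically correct coverage.

We give a simpler proof. Each account's prediction error is paired with its variance estimate, and one Taylor expansion of the joint characteristic function yields normality and consistency together. The argument uses no central limit theorem, no formula for the variance of a sample variance, and no kurtosis identities. It also shows that three of the original hypotheses are unnecessary, and it covers a case that the original argument misses.

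*Keywords:* Characteristic functions, Debt recovery models, Prediction intervals, Studentization

## 1. Introduction

Collections from a portfolio of non-performing loans can be forecast by simulating every account and adding the results. When the portfolio is large, only a few realisations of each account are affordable, so no individual variance is estimated well. Baynes et al. [1, Theorem 1] state that the sum of these rough estimates nevertheless gives an asymptotically valid prediction interval, even when one block of accounts is mutually dependent. Their proof has three supporting lemmas, which bound the variance of the variance estimator, deduce its consistency, and verify Lyapunov's condition. These are then combined through two different decompositions of the studentized error. We know of no other proof of the theorem.

The closest earlier results concern stratified sampling. Krewski and Rao [7] and Bickel and Freedman [2] establish asymptotic normality and consistent variance estimation when there are many strata. The prediction problem differs in that the dependent block contributes a single future observation, which need not be negligible. A related literature treats sums normalized by their own sum of squares; see [8] for recent results on triangular arrays. From that literature we borrow the idea, used by Logan, Mallows, Rice and Shepp [9], of taking the joint characteristic function of the numerator and the squared denominator.

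Our simplification rests on three observations. First, an account's prediction error and variance estimate have a joint characteristic function that is determined, up to a cubic remainder, by one number: the variance of that error. Second, one pointwise inequality controls the remainder, whatever the number of realisations. Third, the dependent block is just one more factor in a product, so it can be examined in isolation. The individual tools are classical. We compare products as in the textbook proof of the central limit theorem [3, Section 27]. For the block we combine Hoeffding's averaging over subsamples [4, 5] with the positive-part identity from Scheffé's lemma [10].

Section 2 fixes the model. Section 3 states the theorem and gives an example beyond the reach of the original argument. Section 4 compares the two proofs, and Appendix A contains the new proof in full.

## 2. Account-level model

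### 2.1. Model description

As in [1], the population consists of a set $\mathcal I$ of independent accounts and a block $\mathcal D$ of accounts that are simulated together. Only the block's total matters, so we regard it as a single *unit*. Each independent account is also a unit, and the units are indexed by $j\in\mathcal J=\mathcal I\cup\{\mathcal D\}$.

Unit $j$ has true collections $X_j$, with mean $\mu_j$ and finite variance $\sigma_j^2$. It is simulated a non-random number $R_j$ of times, giving realisations $X_j^{(1)},\dots,X_j^{(R_j)}$ distributed as $X_j$. All the variables $X_j$ and $X_j^{(k)}$ are mutually independent. Limits are taken as $|\mathcal I|\to\infty$, and the distributions and realisation numbers may vary with the population.

### 2.2. Estimation of expected collections

Let $\bar X_j$ be the mean of the realisations of unit $j$. The total $X=\sum_{j\in\mathcal J}X_j$ is forecast by $\hat\mu=\sum_{j\in\mathcal J}\bar X_j$. The error $X-\hat\mu$ has mean zero and variance

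$$
s^2=\sum_{j\in\mathcal J}(1+1/R_j)\,\sigma_j^2 .
$$

## 3. Uncertainty quantification

### 3.1. Prediction intervals

Method 1 of [1] estimates $s^2$ by

$$
\hat s^2=\sum_{j\in\mathcal J}(1+1/R_j)\,\hat\sigma_j^2,
\qquad
\hat\sigma_j^2=\frac1{R_j-1}\sum_{k=1}^{R_j}\bigl(X_j^{(k)}-\bar X_j\bigr)^2 .
$$

Throughout, $G$ is a standard normal variable. Given $p\in(0,1)$, choose $z$ so that $P(|G|\le z)=p$. The prediction interval is

$$
[\,\hat\mu-z\hat s,\ \hat\mu+z\hat s\,]. \tag{1}
$$

### 3.2. Asymptotic results

Define $\bar\sigma^2>0$ and $\gamma^2$ by

$$
\sum_{j\in\mathcal I}\sigma_j^2=|\mathcal I|\,\bar\sigma^2,
\qquad
\sum_{j\in\mathcal I}\sigma_j^4=|\mathcal I|\,\bar\sigma^4(1+\gamma^2).
$$

These are the mean and the squared coefficient of variation of the account variances. The conditions of [1], with their original labels, are the following.

- **(R1)** $R_j\ge2$ for every unit. For the block this is implicit in [1], since $\hat\sigma^2_{\mathcal D}$ must be defined.
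- **(R2)** $\mathrm E(X_j-\mu_j)^4\le\kappa_{\max}\sigma_j^4$ for all $j\in\mathcal I$, where $\kappa_{\max}$ is a constant.
- **(R3)** $\gamma^2=O(1)$.
- **(R4)** The kurtosis $\kappa_{\mathcal D}$ of $X_{\mathcal D}$ is $O(|\mathcal I|\bar\sigma^2)$.
- **(R5a)** $\sigma_{\mathcal D}^2=o(|\mathcal I|\bar\sigma^2)$.
- **(R5b)**
  - (i) $\sigma_{\mathcal D}^2/(|\mathcal I|\bar\sigma^2)\to\beta_1>0$;
  - (ii) $\sum_{j\in\mathcal I}(1+1/R_j)\sigma_j^2/(|\mathcal I|\bar\sigma^2)\to\beta_2\in[1,2]$;
  - (iii) $R_{\mathcal D}\to\infty$;
  - (iv) $(X_{\mathcal D}-\mu_{\mathcal D})/\sigma_{\mathcal D}\overset{d}{\to}G$.

Theorem 1 of [1] asserts that (1) has limiting coverage $p$ under (R1)–(R4) together with (R5a) or (R5b). It is contained in the next statement, which omits (R4), (R5b)(i) and (R5b)(ii).

**Theorem 1.** *Assume (R1)–(R3), and either (R5a) or parts (iii) and (iv) of (R5b). Then, as $|\mathcal I|\to\infty$,*

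$$
\left(\frac{X-\hat\mu}{s},\ \frac{\hat s^2}{s^2}\right)\overset{d}{\to}(G,1),
$$

*and the probability that the interval (1) contains $X$ tends to $p$.*

Appendix A gives the proof.

### 3.3. A high-kurtosis dependent block

In [1, Lemma 3], consistency of $\hat s^2$ is deduced from the claim that $\operatorname{Var}(\hat s^2/s^2)\to0$. The hypothesis of that lemma involves $\sigma_{\mathcal D}^2$, whereas the bound in its proof involves $\sigma_{\mathcal D}^4$. Under (R5b), that bound tends to zero only if $\kappa_{\mathcal D}/R_{\mathcal D}\to0$, which is not assumed.

The claim can indeed fail. Take $n=|\mathcal I|$ accounts, each paying $0$ or $2$ with equal probability and each simulated twice. Let $R_{\mathcal D}=\lceil\sqrt n\,\rceil$ and

$$
X_{\mathcal D}=2A+n^{5/4}B,
$$

where $A$ is $\operatorname{Binomial}(n,1/2)$ and $B$ is an independent $\operatorname{Bernoulli}(n^{-2})$ variable. Then $\sigma_{\mathcal D}^2/n\to1$ and $\kappa_{\mathcal D}/n\to1$, and all of (R1)–(R4) and (R5b) hold. However, $s^2/n\to5/2$ and $\operatorname{Var}(\hat\sigma_{\mathcal D}^2)\ge\sigma_{\mathcal D}^4(\kappa_{\mathcal D}-1)/R_{\mathcal D}$, so $\operatorname{Var}(\hat s^2/s^2)\to\infty$.

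Applying Chebyshev's inequality directly to $\hat s^2$ therefore cannot prove the theorem at its stated strength. The proof in Appendix A covers this example.

## 4. Discussion

The original proof treats the numerator and denominator of the studentized error separately, with an exact fourth-moment calculation for each. Treating them as a pair removes both calculations. The expansion (4) and the inequality (5) below replace the variance-of-variance formula, the Chebyshev argument, the kurtosis identities and the appeal to Lyapunov's theorem. Inequality (3) replaces the two decompositions of the studentized error. It does not require the block's share of the variance to converge, which is why (R5b)(i) and (ii) disappear. The block's sample variance is handled in one displayed line using only second moments, which is why (R4) disappears.

The proof also shows what is really required of the independent accounts. Conditions (R2) and (R3) enter only in (6), so they could be replaced by the single assumption $\sum_{j\in\mathcal I}\mathrm E|X_j-\mu_j|^3=o(s^3)$. Like the theorem in [1], the result concerns sample variances only and gives no guarantee for variances predicted by an emulator.

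## A. Proof of Theorem 1

Besides elementary inequalities and the basic rules for convergence in distribution, we use only Lévy's continuity theorem [6, Chapter 5]. It says that random vectors $W_n$ converge in distribution to $W$ if and only if their characteristic functions converge pointwise to that of $W$, and that the convergence is then uniform on bounded sets.

The following lemma is needed only in case (R5b).

**Lemma 1.** *For each $n$, let $Y_1,\dots,Y_R$ be independent and identically distributed with variance $1$. Suppose that $R\to\infty$ and $Y_1\overset{d}{\to}G$ as $n\to\infty$. Then their sample variance tends to $1$ in $L^1$.*

*Proof.* The sample variance of the first $m\ge2$ variables is

$$
S_m=\binom m2^{-1}\sum_{k<l\le m}\frac{(Y_k-Y_l)^2}{2},
$$

and $\mathrm ES_m=1$. This formula shows that, for $R\ge m$, $S_R$ is the average of the sample variances of all subsamples of size $m$. Let $S_m^*$ be the sample variance of $m$ independent standard normals, so that $(m-1)S_m^*$ has the $\chi^2_{m-1}$ distribution. For fixed $m$,

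$$
\mathrm E|S_R-1|\le\mathrm E|S_m-1|=2\,\mathrm E(1-S_m)_+\ \longrightarrow\ 2\,\mathrm E(1-S_m^*)_+=\mathrm E|S_m^*-1|\le\sqrt{\frac2{m-1}} .
$$

The limit holds because $(1-S_m)_+$ is a bounded continuous function of $(Y_1,\dots,Y_m)$. Now let $m\to\infty$. $\square$

*Proof of Theorem 1.* The hypotheses and conclusions are unchanged by shifting each unit and by rescaling all units together. We may therefore assume that every $\mu_j=0$ and that $s=1$, so that $|\mathcal I|\bar\sigma^2\le1$. Put

$$
T_j=X_j-\bar X_j,\qquad V_j=(1+1/R_j)\hat\sigma_j^2,\qquad w_j=(1+1/R_j)\sigma_j^2 .
$$

The pairs $(T_j,V_j)$ are independent, their sum is $(T,V)=(X-\hat\mu,\hat s^2)$, and

$$
\mathrm ET_j=0,\qquad \mathrm ET_j^2=\mathrm EV_j=w_j,\qquad \sum_{j\in\mathcal J}w_j=1. \tag{2}
$$

Fix $t,u\in\mathbb R$ and set $c=iu-t^2/2$, so that $e^c$ is the characteristic function of $(G,1)$ at $(t,u)$. For complex numbers of modulus at most one, telescoping gives $|\prod a_j-\prod b_j|\le\sum|a_j-b_j|$. Hence

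$$
\bigl|\mathrm Ee^{i(tT+uV)}-e^{c}\bigr|\le\sum_{j\in\mathcal J}\Delta_j,
\qquad
\Delta_j=\bigl|\mathrm Ee^{i(tT_j+uV_j)}-e^{cw_j}\bigr|. \tag{3}
$$

We show that this sum tends to zero. Implied constants below depend only on $t$ and $u$.

*The independent accounts.* For all $x\in\mathbb R$ and $v\ge0$, with $r=(x^2+v)^{1/2}$,

$$
e^{i(tx+uv)}=1+itx-\tfrac12t^2x^2+iuv+O(r^3). \tag{4}
$$

For $r\le1$ this is Taylor's formula, since $tx+uv=O(r)$ and $(tx+uv)^2=t^2x^2+O(r^3)$. For $r>1$ every term in (4) is itself $O(r^3)$.

Take expectations in (4) at $(x,v)=(T_j,V_j)$, and write $r_j^2=T_j^2+V_j$. By (2), the polynomial part has expectation $1+cw_j=e^{cw_j}+O(w_j^2)$. Jensen's inequality gives $w_j^2\le w_j^{3/2}\le\mathrm Er_j^3$, so $\Delta_j=O(\mathrm Er_j^3)$.

Let $Q_j=R_j^{-1}\sum_k(X_j^{(k)})^2$. Since $R_j\ge2$,

$$
r_j^2=(X_j-\bar X_j)^2+\frac{R_j+1}{R_j-1}\,(Q_j-\bar X_j^2)
\le 2X_j^2+2\bar X_j^2+3(Q_j-\bar X_j^2)
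\le 2X_j^2+3Q_j . \tag{5}
$$

The triangle inequality in $L^{3/2}$ now gives $\mathrm Er_j^3\le5^{3/2}\,\mathrm E|X_j|^3$. By the Cauchy–Schwarz inequality, (R2), (R3) and $|\mathcal I|\bar\sigma^2\le1$,

$$
\Bigl(\sum_{j\in\mathcal I}\mathrm E|X_j|^3\Bigr)^2
\le\sum_{j\in\mathcal I}\mathrm EX_j^2\,\sum_{j\in\mathcal I}\mathrm EX_j^4
\le\kappa_{\max}|\mathcal I|\bar\sigma^4(1+\gamma^2)
\le\frac{\kappa_{\max}(1+\gamma^2)}{|\mathcal I|}\to0 . \tag{6}
$$

Thus $\sum_{j\in\mathcal I}\Delta_j\to0$.

*The dependent block.* Under (R5a) we have $w_{\mathcal D}\to0$. By (2), $T_{\mathcal D}$ and the non-negative variable $V_{\mathcal D}$ then tend to zero in probability. Both terms in $\Delta_{\mathcal D}$ therefore tend to $1$, and $\Delta_{\mathcal D}\to0$.

Under (R5b)(iii) and (iv), the variable $\bar X_{\mathcal D}/\sigma_{\mathcal D}$ has mean square $1/R_{\mathcal D}\to0$. Lemma 1, applied to $Y_k=X_{\mathcal D}^{(k)}/\sigma_{\mathcal D}$, and Slutsky's theorem give

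$$
\left(\frac{T_{\mathcal D}}{\sqrt{w_{\mathcal D}}},\ \frac{V_{\mathcal D}}{w_{\mathcal D}}\right)
=\left(\frac{X_{\mathcal D}-\bar X_{\mathcal D}}{\sigma_{\mathcal D}\sqrt{1+1/R_{\mathcal D}}},\ \frac{\hat\sigma_{\mathcal D}^2}{\sigma_{\mathcal D}^2}\right)\overset{d}{\to}(G,1).
$$

Now $\Delta_{\mathcal D}$ is the distance between the characteristic functions of this pair and of $(G,1)$ at the point $(t\sqrt{w_{\mathcal D}},\,uw_{\mathcal D})$. That point stays bounded because $w_{\mathcal D}\le1$, so again $\Delta_{\mathcal D}\to0$.

By (3) and Lévy's theorem, $(T,V)\overset{d}{\to}(G,1)$. Hence $|T|-z\sqrt V\overset{d}{\to}|G|-z$. This limit has no atom at zero, so

$$
P\bigl(|X-\hat\mu|\le z\hat s\bigr)\to P(|G|\le z)=p. \qquad\square
$$
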